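# An $\Omega(n^{1/3})$ Lower Bound for Sigmoidal Circuits with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that sigmoidal circuits need $\Omega(n^{1/3})$ gates to compute the $\mathrm{AC}^0_2$ function SELECTION. No assumption is made on the depth, the weights, or the gap between accepting and rejecting outputs. This improves the $\Omega(n^{1/4})$ bound proved by Koiran in 1995. The new bound also holds for inner product and set disjointness, and for every activation function that is Pfaffian on $\mathbb R$.

## 1 Introduction

A sigmoidal gate applies $\sigma(t)=1/(1+e^{-t})$ to an affine combination of its inputs. When the weights are arbitrary real numbers, one such gate can pass on an unlimited amount of information. The usual lower bound methods for threshold circuits then break down.

Koiran [8] obtained the first lower bound in this model. From the VC dimension estimate of Karpinski and Macintyre [6], he deduced that SELECTION requires $\Omega(n^{1/4})$ gates. He also showed that $O(\sqrt n)$ gates suffice. Recently Li, Reichman, Williams and Wu [10] proved a lower bound of $\Omega(n/\log n)$ for circuits of depth two, and they list $\Omega(n^{1/4})$ as the best bound known in general. In this paper we raise the exponent to $1/3$, with no restriction on the depth.

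The estimate of [6] applies Khovanskii's theorem [7] to many copies of a network at once. We apply it to one copy at a time. This is possible because the inputs enter the network linearly, so that the parameter vectors in Koiran's argument are the subset sums of $n$ fixed vectors. We show that these sums cannot be covered by few Lipschitz graphs, and that a small network would produce such a cover.

Several ingredients come from earlier work. On the side of subset sums, we use the relation between mutual information and mean-square error [5, 13], a change of coordinates modeled on those of Barthe [2] and Forster [3], and Marton's coupling [12]. On the geometric side, decompositions into Lipschitz pieces go back to Kurdyka [9] and Parusiński [14]. We need a much smaller number of pieces than cell decomposition gives, and obtain it from a descent on dimension in the manner of Khovanskii. The use of chains and antichains to find Lipschitz graphs appears in [1]. Subset sums lying on tame sets were studied by Fox, Kwan and Spink [4], for a fixed set in a fixed dimension.

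## 2 Technical preliminaries

The computation model is that of [8].

**Definition 1** *A sigmoidal network is a directed acyclic graph whose sources are boolean variables. Every other vertex is a gate, which applies $\sigma$ to a real affine combination of the values of its predecessors. The network accepts when its output gate has value at least $1/2$. Its size is the number of gates.*

For $n$ a power of 2, $x\in\{0,\dots,n-1\}$ written in binary and $y=(y_0,\dots,y_{n-1})\in\{0,1\}^n$, let $\mathrm{SELECTION}_n(x,y)=y_x$.

**Definition 2** *A Pfaffian chain on $\mathbb R^m$ is a sequence of analytic functions $f_1,f_2,\ldots:\mathbb R^m\to\mathbb R$ such that every partial derivative of $f_i$ is a polynomial in $\theta,f_1(\theta),\dots,f_i(\theta)$. The chain has complexity at most $q$ if its length and the degrees of these polynomials are at most $q$. A function has degree at most $D$ over the chain if it is a polynomial of degree at most $D$ in $\theta$ and the $f_i$. A function has complexity at most $q$ if it has degree at most $q$ over a chain of complexity at most $q$.*

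Linear changes of variables preserve complexity. Differentiation raises the degree by at most $q$. We use Khovanskii's theorem in the following form ([7, §3.12]; see also [11, Theorem 1.1]). If $m$ functions on $\mathbb R^m$ have degree at most $D\ge q$ over one chain of complexity at most $q$, then the number of their common zeros with invertible Jacobian matrix is at most

$$2^{q^2}(2mD)^{m+q}.\tag{1}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\log$ for the logarithm in base 2. A *scale* is an interval $[r,2r)$ where $r$ is an integer power of 2. A *$\delta$-net* is a set of unit vectors of $\mathbb R^m$ within distance $\delta$ of every unit vector. There is always one with at most $(1+2/\delta)^m$ elements.

For a real $m\times n$ matrix $W$ with $m\le n$, let $Q(W)=\{Wy:\ y\in\{0,1\}^n\}$. Call $W$ *generic* if it maps any $m$ linearly independent vectors of $\{-1,0,1\}^n$ to linearly independent vectors. Generic matrices are dense, and they are injective on $\{0,1\}^n$.

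**Definition 3** *Let $\alpha=1/(4\sqrt m)$. A set $B\subseteq\mathbb R^m$ is flat if there is a unit vector $u$, called a normal of $B$, such that $|\langle u,a-a'\rangle|\le\alpha|a-a'|$ for all $a,a'\in B$.*

Our method has two steps.

1. After a suitable linear change of coordinates, every partition of $Q(W)$ into flat sets has $2^{\Omega(n/m)}$ parts.
2. If a network of size $M$ computes SELECTION and $W$ is its matrix of weights on $y$, then in any coordinates about $2^{O(M^2)}$ parts suffice.

## 3 Lower bounds

We prove the following.

**Theorem 1** *Every sigmoidal network computing $\mathrm{SELECTION}_n$ has $\Omega(n^{1/3})$ gates.*

As in [8], there is a finer statement that counts separately the gates reading $y$. It implies Theorem 1 because $m\le M$. The corresponding inequality in [8] is $m^2M^2=\Omega(n)$.

**Theorem 2** *Suppose that a sigmoidal network with $M$ gates computes $\mathrm{SELECTION}_n$, and that $m$ of its gates have a predecessor among the variables $y_i$. Then $mM^2\ge cn$ for an absolute constant $c>0$.*

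This in turn follows from a statement about Pfaffian functions.

**Theorem 3** *Let $1\le m\le q$, let $W$ be a real $m\times n$ matrix, and let $\mathcal G$ be a finite set of functions on $\mathbb R^m$ of complexity at most $q$. Suppose that the $2^n$ sets $\{F\in\mathcal G:\ F(Wy)\ge0\}$, for $y\in\{0,1\}^n$, are distinct. Then $n=O\big(m(q^2+\log|\mathcal G|)\big)$, with an absolute implied constant.*

*Proof of Theorem 2.* Let $W$ be the matrix of weights from $y$ to the $m$ gates. Fix $x$, and replace the contribution $Wy$ to these gates by a vector $\theta\in\mathbb R^m$. Let $f_1,\dots,f_M$ be the values of the gates as functions of $\theta$, in topological order. Since $\sigma'=\sigma(1-\sigma)$, induction shows that the partial derivatives of $f_j$ are polynomials of degree at most $2j$ in $f_1,\dots,f_j$.

Hence the output minus $1/2$ is a function $F_x$ of complexity at most $2M$. Moreover, $F_x(Wy)\ge0$ if and only if $y_x=1$. Theorem 3 gives $n=O(m(M^2+\log n))$. If $\log n\le M^2$ we are done. Otherwise $n=O(\log^{3/2}n)$, so $n$ is bounded. □

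The same proof applies to inner product modulo 2 and to disjointness on $n+n$ bits, by letting $x$ range over the unit vectors.

It also applies when $\sigma$ is replaced by any fixed function $\phi:\mathbb R\to\mathbb R$ of finite complexity, such as $\tanh$, $\arctan$, softplus or GELU. For each gate, put in the chain the argument of $\phi$, followed by the chain of $\phi$ evaluated at that argument. Each gate adds a constant to the length and to the degrees, so $F_x$ has complexity $O(M)$.

The two steps of the method are the next two theorems.

**Theorem 4** *Let $W$ be generic and $n\ge10^4m^3$. There is an invertible matrix $A$ such that every partition of $Q(AW)$ into flat sets has at least $2^{n/(2m)}$ parts.*

**Theorem 5** *Let $m\le q$ and $n\ge10^4m^3$. Let $\mathcal G$ be a finite set of functions on $\mathbb R^m$ of complexity at most $q$, each having $0$ as a regular value. Suppose that for all distinct $y,y'\in\{0,1\}^n$ some $F\in\mathcal G$ satisfies $F(Wy)F(Wy')<0$. Then $Q(W)$ can be partitioned into at most $|\mathcal G|\,2^{O(q^2+m\log n)}$ flat sets.*

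*Proof of Theorem 3.* Since $m\le q$, we may assume $n\ge10^4m^3$. Add a small positive constant to each $F$, so that $F(Wy)$ becomes positive where it was nonnegative and stays negative elsewhere. By Sard's theorem we can also arrange that $0$ is a regular value. All signs are now strict, so we may perturb $W$ to make it generic.

Take $A$ from Theorem 4, and apply Theorem 5 to $AW$ and the functions $F\circ A^{-1}$. For an absolute constant $C$ we obtain

$$n\le Cm(q^2+\log|\mathcal G|)+Cm^2\log n.$$

If the last term is at most $n/2$, we are done. Otherwise $n\le4Cm^2n^{1/3}$, because $\log n\le2n^{1/3}$. Then $n=O(m^3)=O(mq^2)$. □

### 3.1 Subset sums require many flat sets

We prove Theorem 4 by splitting the entropy of a random subset sum among the directions of $\mathbb R^m$. Entropy $H$ and mutual information $I$ are measured in natural units.

Let $X$ be a random vector of $\mathbb R^m$ with finite support. Let $Z$ be a standard Gaussian vector, independent of all other variables. For an $m\times m$ matrix $A$, set $Y=AX+Z$ and

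$$\Phi(A)=I(X;Y),\qquad E(A)=\mathbb E\,\mathrm{Cov}(X\mid Y),\qquad \Gamma(X)=\int_0^\infty t\,E(t\,\mathrm{Id})\,dt .$$

We need the identity of [5, 13]:

$$\nabla\Phi(A)=A\,E(A).\tag{2}$$

To check it in our setting, differentiate

$$\Phi(A)=-\mathbb E\ln\sum_a\Pr(X=a)\exp\big(\tfrac12|Z|^2-\tfrac12|A(X-a)+Z|^2\big).$$

The gradient is $\mathbb E[(Y-AX')(X-X')^T]$, where $X'$ is a conditionally independent copy of $X$ given $Y$. This equals $AE(A)$.

We have $\Phi(A)=O(\|A\|^2)$. If $\kappa$ is the smallest singular value of $A$, then decoding $Y$ to the nearest possible value of $AX$ recovers $X$ except with probability $O(e^{-c\kappa^2})$. Using Fano's inequality for the first estimate, we get

$$H(X)-\Phi(A)=O(e^{-c\kappa^2}),\qquad \|E(A)\|=O(e^{-c\kappa^2}).\tag{3}$$

The constants here depend on $X$ and may change from one estimate to the next. They serve only to prove convergence and the existence of a minimum.

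For a finite random variable $V$, let $\Gamma(X\mid V=v)$ be the matrix of the conditional law of $X$, and let $\Gamma(X\mid V)$ be its average over $v$.

**Lemma 1** *The matrix $\Gamma(X)$ is positive semidefinite and is unchanged when $X$ is translated. Moreover:*

1. $\operatorname{tr}\Gamma(X)=H(X)$.
2. $0\preceq\Gamma(X)-\Gamma(X\mid V)\preceq I(X;V)\,\mathrm{Id}$.
3. *If the support of $X$ is flat with normal $u$, then $u^T\Gamma(X)u\le\alpha^2H(X)$.*

*Proof.* The first sentence is immediate from the definition. Part 1 follows by integrating (2) along $A=t\,\mathrm{Id}$.

By the law of total covariance, the difference in part 2 is positive semidefinite. Its trace is $I(X;V)$ by part 1, and this bounds its largest eigenvalue.

Finally, $E(A)=\frac12\mathbb E[(X-X')(X-X')^T]$. Under the hypothesis of part 3 this gives $u^TE(A)u\le\alpha^2\operatorname{tr}E(A)$, and we integrate. □

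We first choose coordinates in which all directions carry the same entropy.

**Lemma 2** *Let $W$ be generic, let $n>m^2$, and let $X$ be uniform on $Q(W)$. There is an invertible matrix $A$ such that $\Gamma(AX)=\beta\,\mathrm{Id}$, where $\beta=(n\ln2)/m$.*

*Proof.* Write $H=H(X)=n\ln2$. On matrices of determinant 1, define

$$\Psi(A)=\int_0^\infty\big(\Phi(tA)-H\cdot\mathbf 1_{t\ge1}\big)\frac{dt}t .$$

By (2) and (3), the integral converges and may be differentiated under the integral sign. We claim that $\Psi$ attains a minimum.

By genericity there is $\delta>0$ with the following property: for every unit vector $\xi$ and all independent $z_1,\dots,z_m\in\{-1,0,1\}^n$, some $|\langle\xi,Wz_l\rangle|$ exceeds $\delta$. So the vertices $y$ for which $Wy$ lies in a given slab of width $\delta$ span an affine space of dimension at most $m-1$. Such a space projects injectively onto some $m-1$ coordinates. Hence the slab contains at most $2^{m-1}$ points of $Q(W)$.

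Let $\lambda\ge1$ be the largest singular value of $A$. From $tAX+Z$ one can compute $t\lambda\langle\xi,X\rangle+Z_1$, where $\xi$ is a unit singular vector and $Z_1$ is a standard Gaussian. Unless $|Z_1|>t\lambda\delta/2$, this number confines $X$ to a slab of width $\delta$. Therefore there is $t_0\ge1$, independent of $A$, such that

$$\Phi(tA)\ge H-m\ln2\quad\text{for }t\ge t_0/\lambda.$$

Use this bound on $[t_0/\lambda,\,t_0\lambda^{m-1}]$, and use $\Phi\ge0$ for smaller $t$. For larger $t$ use (3), noting that the smallest singular value of $A$ is at least $\lambda^{1-m}$. We obtain

$$\Psi(A)\ge(H-m\ln2)\,m\ln\lambda-H(m-1)\ln\lambda-O(1)=(H-m^2\ln2)\ln\lambda-O(1).$$

This tends to infinity with $\lambda$, which proves the claim.

Let $A$ be a minimizer and replace $X$ by $AX$, so that the minimum is attained at $\mathrm{Id}$. For every matrix $B$ of trace zero, (2) gives

$$0=\frac{d}{ds}\Psi(e^{sB})\Big|_{s=0}=\operatorname{tr}\big(\Gamma(X)B\big).$$

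Hence $\Gamma(X)$ is a multiple of the identity. Its trace is $H$. □

The next lemma is where we use the structure of subset sums. It says that all large subsets of $Q(W)$ have nearly the same matrix $\Gamma$.

**Lemma 3** *Let $W$ be generic, let $X$ be uniform on $Q(W)$, and let $X_B$ be uniform on a subset $B\subseteq Q(W)$ of size $e^{-d}2^n$. Then $\|\Gamma(X_B)-\Gamma(X)\|\le3\sqrt{nd}$.*

*Proof.* We may assume $d>0$. Write $X_B=Wy$, and define $b_j$ by $\Pr(y_j=1\mid y_{<j})=\frac12+b_j$. The chain rule and Pinsker's inequality give $2\sum_j\mathbb E\,b_j^2\le d$.

Following Marton [12], we generate $y$ one bit at a time together with a uniform vector $y'$. Let $y'_j$ be a fresh fair bit. If $y'_j$ is the less likely value of $y_j$, set $y_j=1-y'_j$ with probability $2|b_j|$. In all other cases set $y_j=y'_j$. Let $z=y-y'$.

With $h$ denoting binary entropy, the chain rule gives

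$$H(z\mid y')=H(y,y')-n\ln2=\tfrac12\sum_j\mathbb E\,h(2|b_j|)\ \ge\ \sum_j\mathbb E\Big[|b_j|\ln\frac1{2|b_j|}\Big].$$

Let $\eta=\sqrt{d/n}$. We have $\Pr(z_j\ne0)=\mathbb E|b_j|$. Bounding $H(z_j)$ by its cross-entropy with the distribution $(\eta,1,\eta)/(1+2\eta)$ on $\{-1,0,1\}$ gives $H(z_j)\le\mathbb E|b_j|\ln(1/\eta)+2\eta$. Hence

$$I(y';z)\le\sum_j\mathbb E\Big[|b_j|\ln\frac{2|b_j|}\eta\Big]+2n\eta\le\frac d\eta+2n\eta=3\sqrt{nd}.$$

Since $H(y\mid z)=H(y'\mid z)$ and $H(y)\le H(y')$, the same bound holds for $I(y;z)$.

Once $z$ is fixed, $Wy$ is a translate of $Wy'$. So $\Gamma(Wy\mid z)$ and $\Gamma(Wy'\mid z)$ are the same matrix $\Gamma_0$. By Lemma 1, both $\Gamma(X_B)$ and $\Gamma(X)$ lie between $\Gamma_0$ and $\Gamma_0+3\sqrt{nd}\,\mathrm{Id}$. □

*Proof of Theorem 4.* Replace $W$ by the matrix $AW$ of Lemma 2, which is still generic. Then $\Gamma(X)=\beta\,\mathrm{Id}$ for $X$ uniform on $Q(W)$. The hypothesis on $n$ gives $\sqrt{nm}\le\beta/69$.

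Consider a partition into $K$ flat sets. Let $V$ be the index of the part containing $X$, and let $u(i)$ be a normal of part $i$. For a map $v$ from indices to $\mathbb R^m$, define

$$N(v)^2=\sum_i\Pr(V=i)\ v(i)^T\,\Gamma(X\mid V=i)\,v(i).$$

Then $N$ is a seminorm. By part 3 of Lemma 1, $N(u)^2\le\alpha^2n\ln2=\beta/16$.

Suppose that $v$ takes at most $e^s$ values. Merge the parts on which $v$ has the same value into one set $B$. These sets satisfy $\sum_B\Pr(B)\ln(1/\Pr(B))\le s$. By Lemma 3 and concavity of the square root, the average of $\|\Gamma(X_B)-\beta\,\mathrm{Id}\|$ is at most $3\sqrt{ns}$. Applying part 2 of Lemma 1 to each $X_B$, we obtain

$$N(v)^2\le(\beta+3\sqrt{ns})\max_i|v(i)|^2,\tag{4}$$

$$N(v)^2\ge\beta-3\sqrt{ns}-\ln K\quad\text{if all }v(i)\text{ are unit vectors.}\tag{5}$$

We finish with a standard chaining argument. For $k\ge1$, let $u_k(i)$ be a point nearest to $u(i)$ in a fixed $10^{-k}$-net of size at most $e^{4km}$. The map $u_{k+1}-u_k$ takes at most $e^{12km}$ values, each of length at most $1.1\cdot10^{-k}$. By (4),

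$$N(u_{k+1}-u_k)\le1.1\cdot10^{-k}\sqrt{2k\beta}.$$

These bounds sum to less than $0.2\sqrt\beta$. Hence $N(u_1)\le N(u)+0.2\sqrt\beta\le0.45\sqrt\beta$. On the other hand, (5) with $s=4m$ gives $N(u_1)^2\ge0.9\beta-\ln K$. Therefore $\ln K\ge\beta/2$, that is, $K\ge2^{n/(2m)}$. □

### 3.2 Small networks give few flat sets

We now prove Theorem 5. Although the weights are unbounded, the distances in $Q(W)$ occupy few scales.

**Lemma 4** *The numbers $|Wz|$, for nonzero $z\in\{-1,0,1\}^n$, lie in a union of $n$ intervals of the form $[\rho,\ n\cdot n!\,\rho]$.*

*Proof.* Scan the vectors $z$ in increasing order of $|Wz|$, and select those that are independent of the ones already selected. This yields a basis $z_1,\dots,z_n$. If $z_1,\dots,z_k$ have been selected once $z$ has been scanned, then $z$ lies in their span. By Cramer's rule its coefficients have absolute value at most $n!$. Thus $|Wz_k|\le|Wz|\le n\cdot n!\,|Wz_k|$. □

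The main geometric step bounds how often a nearly vertical chain of points can meet the nearly horizontal part of a Pfaffian hypersurface. The *height* of a point $p\in\mathbb R^m$ is its last coordinate $p_m$.

**Lemma 5** *Let $F$ be a function on $\mathbb R^m$ of complexity at most $q$, where $m\le q$. Let $L\ge1$, let $S$ be a positive integer, and let $\epsilon=1/(20\cdot3^mmLS)$. Let $T$ be a finite set of zeros of $F$ such that:*

* *(a) at each point of $T$, $\partial_mF\ne0$ and $|\partial_lF|<\epsilon|\partial_mF|$ for all $l<m$;*
* *(b) $|p-p'|\le L|p_m-p'_m|$ for all $p,p'\in T$;*
* *(c) the height differences between distinct points of $T$ lie in at most $S$ scales.*

*Then $|T|\le2^{O(q^2)}S^m$.*

*Proof.* We place a token at each point of $T$ and slide the tokens along the hypersurface. The aim is to bring many of them to distinct solutions of a single system of equations.

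*Clusters.* Choose powers of two $r_1<\dots<r_S$ such that every height difference lies in some $[r_t,2r_t)$. Consider the nested grids $\tau+r_t\mathbb Z$, with $\tau$ uniform in $[0,r_S)$. Discard a point if, for some $t$, its height is within $r_t/(4S)$ of the $t$-th grid. Each point is discarded with probability at most $1/2$, so we can fix $\tau$ for which at least half remain.

For $0\le t<S$, a *$t$-cluster* is a nonempty set consisting of all remaining points whose heights lie in one cell of the grid of mesh $r_{t+1}$. All remaining points together form the only $S$-cluster. The clusters are nested, and the $0$-clusters are singletons. For $1\le t\le S$:

* two points in the same $t$-cluster differ in height by less than $2r_t$, so their distance is less than $2Lr_t$;
* two points in different $(t-1)$-clusters differ in height by at least $r_t/(2S)$.

Choose one point of each cluster as its center. The clusters of a token will always be those of its starting point.

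*Tracks.* A *track* is a set

$$P=\{\theta:\ g_1(\theta)=\dots=g_k(\theta)=0,\ \ \omega(\theta)>0\text{ for all }\omega\in\Omega\},$$

where $\Omega$ is finite and all functions are polynomials in $\theta$ and the chain of $F$. It comes with a set $J\subseteq\{1,\dots,m-1\}$ of $m-k$ *free* coordinates. We require that the Jacobian determinant $\Delta$ of $(g_1,\dots,g_k)$ with respect to the other $k$ coordinates be nonzero on $P$. Then $P$ is a manifold with local coordinates $\theta_J$. We write $\partial_l^P$, for $l\in J$, for its coordinate vector fields.

The first track has $k=1$, $g_1=F$ and $J=\{1,\dots,m-1\}$. Its set $\Omega$ consists of $(\partial_mF)^2$ and the functions $\epsilon^2(\partial_mF)^2-(\partial_lF)^2$ for $l<m$. By (a), it contains $T$. Every later track will be a submanifold of the preceding one, and its tangent vectors $v$ will satisfy

$$\sum_{l<m}|v_l|\le3^{k-1}\sum_{l\in J}|v_l|,\qquad|v_m|\le\epsilon\sum_{l<m}|v_l|.\tag{6}$$

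These inequalities hold on the first track.

*The schedule.* There are rounds $t=1,\dots,S$, each made of steps $(t,i)$ for $i=1,\dots,m-1$. If $i$ is not free, nothing happens in step $(t,i)$. If $i$ is free, each token follows $\partial_i^P$ or $-\partial_i^P$ until its $i$-th coordinate equals that of the center of its $t$-cluster. Its other free coordinates do not change.

The set $J$ will only shrink. So at the end of round $t$, the free coordinates of a token are those of the center of its $t$-cluster.

A token may be unable to finish a step on $P$. Its speed is bounded by (6), so it then converges to a point where the $g_l$ vanish and which is not in $P$. Hence some $\omega\in\Omega$ tends to $0$ along its path.

*Changing track.* Let all tokens tentatively run through the rest of the schedule on the current track $P$. If at least half finish, keep those and stop. Otherwise there are a step $(t,i)$ and a function $\omega\in\Omega$ such that a fraction at least $1/(2Sm|\Omega|)$ of the tokens fail in that step with $\omega\to0$. Keep only these tokens.

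During that step each of them describes an arc on $P$, along which $\omega$ starts positive and tends to $0$. Choose $\eta>0$ below all the starting values, and such that $\eta$ is a regular value of $\omega$ on each of these finitely many arcs. Halt each token at a point of its arc where $\omega=\eta$.

For $l\in J$, let $\Delta_l$ be the Jacobian determinant of $(g_1,\dots,g_k,\omega)$ with respect to $\theta_l$ and the coordinates outside $J$. On $P$ we have $\Delta_l=\pm\Delta\,\partial_l^P\omega$. In particular, $\Delta_i\ne0$ at the halting points. There is $j\in J$ such that $|\Delta_j|=\max_l|\Delta_l|$ at a fraction at least $1/m$ of the tokens. Keep only these.

Define a new track $P'$ as follows:

* add the equation $g_{k+1}=\omega-\eta=0$;
* add to $\Omega$ the functions $\Delta_i^2$ and $4\Delta_j^2-\Delta_l^2$ for all $l\in J$;
* take $J\setminus\{j\}$ as the set of free coordinates.

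The remaining tokens lie on $P'$. It is a track because $\Delta_j\ne0$ on it. Its tangent vectors satisfy $\sum_{l\in J}v_l\,\partial_l^P\omega=0$. Hence $|v_j|\le2\sum_{l\in J\setminus\{j\}}|v_l|$, and (6) is preserved. Since $\Delta_i\ne0$ on $P'$, we also have:

$$\theta_{J\setminus\{i\}}\ \text{ is a system of local coordinates on }P'.\tag{7}$$

The tokens now resume step $(t,i)$ on $P'$; if $j=i$, this step is over. We repeat the procedure from there.

There are at most $m-1$ changes of track, and $|\Omega|\le m^2$ throughout. So the number of tokens that complete the schedule is at least

$$\frac{|T|}{4\,(2Sm^4)^{m-1}}.\tag{8}$$

*The tokens end at distinct points.* Take two tokens that complete the schedule, and let $t\ge1$ be the least index for which they have the same $t$-cluster. Their initial heights differ by at least $r_t/(2S)$. By (6), during the first $t$ rounds the height of each changes by at most

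$$\epsilon\,3^m\cdot m\cdot2L(r_1+\dots+r_t)\le4\epsilon\,3^mmL\,r_t=\frac{r_t}{5S}.$$

So they are at distinct points at the end of round $t$. From then on, they have the same free coordinates at the start of every step.

Consider a later step, in which coordinate $i$ moves, and divide it into legs at the changes of track. During one leg both tokens move on the same one-dimensional manifold $\Lambda$. It is obtained from the current track by fixing all free coordinates other than $\theta_i$.

At the start of the leg, the two tokens agree in a coordinate whose derivative along $\Lambda$ never vanishes. For the first leg this coordinate is $\theta_i$. For a later leg it is, by (7), the coordinate $\theta_j$ that has just ceased to be free. Such a coordinate is injective on each connected component of $\Lambda$. Therefore, if the tokens are distinct at the start of the leg, they lie on different components and remain distinct. By induction they are distinct at the end of the schedule.

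*Counting.* Let $c$ be the center of the $S$-cluster. The final positions are solutions of the system

$$g_1=\dots=g_k=0,\qquad\theta_l=c_l\quad(l\in J)$$

given by the last track. They are nondegenerate because $\Delta\ne0$.

To bound the degrees, put $D_k=\sum_{l\le k}(\deg g_l+q)$. The Jacobian minors of $(g_1,\dots,g_k)$ have degree at most $D_k$. So on the track with $k$ equations, all members of $\Omega$ have degree at most $2D_k$. Thus $D_1\le2q$ and $D_{k+1}\le3D_k+q\le4D_k$, and every equation has degree at most $4^mq$.

All these functions are defined over the chain of $F$. By (1) and $m\le q$, the system has at most $2^{O(q^2)}$ nondegenerate solutions. Comparing with (8) proves the lemma. □

*Proof of Theorem 5.* The hypothesis implies that the $2^n$ points $Wy$ are distinct. By Lemma 4, the numbers $\gamma|a-a'|$, for distinct $a,a'\in Q(W)$ and $\gamma\in[\alpha/2,3/2]$, lie in at most $n(\log(3n\cdot n!/\alpha)+2)\le n^3$ scales. Put $S=n^3$ and $L=3/\alpha$, and let $\epsilon$ be as in Lemma 5. Fix an $(\epsilon/3)$-net of size $2^{O(m^2+m\log n)}$.

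For each $a\in Q(W)$, choose a nearest other point $a^*$ of $Q(W)$, and a function $F\in\mathcal G$ with opposite signs at $a$ and $a^*$. Let $p(a)$ be a zero of $F$ on the segment between them. The gradient of $F$ does not vanish at $p(a)$. Let $u$ be a point of the net within $\epsilon/3$ of the normalized gradient. Let $[r,2r)$ be the scale containing $|a-a^*|$. Call $(F,u,r)$ the *type* of $a$. There are at most $|\mathcal G|\,2^{O(m^2+m\log n)}$ types.

Fix a type, and rotate the coordinates so that $u$ is the last basis vector. Order the points of this type by

$$a\prec a'\iff a'_m-a_m>\alpha|a'-a|.$$

This is a strict partial order by the triangle inequality, and its antichains are flat. We bound the length of its chains.

Consecutive points of a chain are at distance at least $r$, so their heights differ by more than $\alpha r$. Keep one point in every $\lceil8/\alpha\rceil$. Any two kept points $a,a'$ then have a height difference $h$ satisfying

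$$h\ge8r,\qquad\alpha|a-a'|<h\le|a-a'|.$$

Since $|p(a)-a|<2r$ and $|p(a')-a'|<2r$, the height difference between $p(a)$ and $p(a')$ lies in $[h/2,3h/2]$. Also,

$$|p(a)-p(a')|\le h/\alpha+h/2\le Lh/2.$$

So the points $p(a)$, for kept $a$, are distinct and satisfy conditions (b) and (c) of Lemma 5. They satisfy (a) by the choice of $u$. Hence every chain has length at most $\lceil8/\alpha\rceil\,2^{O(q^2)}n^{3m}$.

Group the points of the type according to the length of the longest chain ending at them. Each group is an antichain, hence flat. Multiplying the number of groups by the number of types gives the stated bound. □

## 4 Final Remarks

The size of sigmoidal circuits for SELECTION now lies between $\Omega(n^{1/3})$ and the upper bound $O(\sqrt n)$ of [8]. For inner product modulo 2, it lies between $\Omega(n^{1/3})$ and the upper bound $O(\sqrt{n\log n})$ of [10]. We have not closed either gap.

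Our proof does not improve the Karpinski–Macintyre bound on VC dimension. In that problem the parameter vectors realizing the $2^n$ dichotomies are arbitrary, whereas Lemmas 3 and 4 require them to be subset sums.

An inequality of the form $mM=\Omega(n)$ would determine the complexity of SELECTION up to a constant factor. To reach it by our method, one would have to remove the factor $2^{q^2}$ in (1) for the systems considered here. One would also have to avoid the losses of $2^{O(m^2)}$ in Section 3.2 and the hypothesis $n\ge10^4m^3$ in Theorem 4. The case $m=1$, where Theorem 2 and the bound of [8] coincide, is a natural place to start.
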